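# On Approximating Modularity Beyond the Resolution Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modularity merges small clusters as a network grows, and the usual remedy is to multiply its degree term by a resolution $\gamma>1$. We show that this remedy, however slight, destroys approximability. On $d$-regular graphs, ordinary modularity is known to be approximable within $O(\log d)$. For every $\gamma>1$ we exclude a factor of $d^{c}$, where $c>0$ is absolute, unless $\mathcal{NP}$ has subexponential algorithms. Greedy agglomeration achieves $3d$ and is therefore optimal up to the exponent. For ordinary modularity on graphs of bounded degree we exclude every factor below $8\pi/9$, and every factor below $\pi/2$ for two clusters. Both constants are optimal when the adjacency matrix is nearly positive semidefinite. All lower bounds come from one short construction of linear tests whose queries form an expander.

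## 1 Introduction

Brandes et al. [1] proved that maximizing modularity [2] is $\mathcal{NP}$-hard, even with two clusters. They also gave lower bounds for greedy agglomeration and called for algorithms with guarantees. Among the defects of the measure they listed its scaling behavior: doubling a graph can change the optimal clusters completely. This is the resolution limit of [3]. The standard response is to give the degree term a weight $\gamma>1$, see [4,5].

For $\gamma=1$ much has been learned. No multiplicative guarantee is possible in general [6], but the instances that show this have vanishing modularity. On $d$-regular graphs with $d\le n/(2\ln n)$ there is an $O(\log d)$-approximation [7]. The additive error has been reduced from $0.4672$ [6] to $0.4209$ [8] and to $0.3790$ [9]. For $\gamma>1$, strong inapproximability follows from the Small-Set Expansion Hypothesis [10], which is itself a conjecture about the hardness of finding small clusters.

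In this paper we assume only that $\mathcal{NP}\not\subseteq\mathrm{SUBEXP}:=\bigcap_{\varepsilon>0}\mathrm{DTIME}(2^{n^\varepsilon})$. We show that the resolution chosen by Newman and Girvan is exactly where the best approximation factor on $d$-regular graphs changes its order of growth.

| resolution | achievable factor | excluded here |
|---|---|---|
| $\gamma<1$ | $1/(1-\gamma)$, by a single cluster | |
| $\gamma=1$ | $O(\log d)$ [7] | $8\pi/9-\varepsilon$, for a constant $d(\varepsilon)$ |
| $\gamma>1$ | $3d$, by the greedy algorithm | $d^{c}$, for infinitely many $d$ |

The constants $8\pi/9$ and $\pi/2$ are the known thresholds for clustering with a positive semidefinite matrix whose entries have arbitrary signs [11–14]. We show that they already apply to simple unweighted graphs of bounded degree, whose optimum is bounded away from zero.

The main obstacle is that a local reduction creates clusters of its own, namely its gadgets. For related problems, Feige [15] avoided this with an average-case hypothesis, and Khot [16] with a quasi-random PCP of size $2^{n^\varepsilon}$. Khot's construction is the closest earlier work. Its honest proofs favor one parity relation among many queries, whereas we need a linear relation among every three queries on a line. Our construction uses the direct sums of Chan [17]. Linear dependencies that form an expander are also studied for abelian Cayley complexes, see [18], and the idea of using functions that are affine in many directions comes from that area.

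Section 2 fixes notation and lists the results we quote, and Sect. 3 collects basic observations. The hardness results are in Sect. 4. We treat the greedy algorithm in Sect. 5, compare with earlier bounds in Sect. 6, and conclude in Sect. 7. The longer proofs are in the appendices.

## 2 Preliminaries

Throughout, $G=(V,E)$ is a simple graph with $n$ nodes and $m$ edges, and $E(S)$ is the set of edges inside $S\subseteq V$. A *clustering* is a partition of $V$. Inner products and norms $\|\cdot\|$ of functions are taken with respect to a probability distribution, and $|\cdot|$ is the Euclidean norm. All finite fields have characteristic two, so all characters take values $\pm1$.

### 2.1 Definition of Modularity

Let $\operatorname{vol}(S):=\sum_{v\in S}\deg(v)/2m$. The modularity of a clustering $\mathcal C$ at resolution $\gamma$ is

$$q_\gamma(\mathcal C):=\sum_{C\in\mathcal C}\left[\frac{|E(C)|}{m}-\gamma\operatorname{vol}(C)^2\right].$$

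The sum of the first terms is the *coverage*, and $q_\gamma^*(G)$ denotes the maximum over all clusterings. An algorithm achieves factor $\alpha\ge1$ if its output has modularity at least $q^*_\gamma/\alpha$. If $G$ is $d$-regular and $A$ is its adjacency matrix divided by $d$, then $|E(S)|/m=\langle 1_S,A1_S\rangle$.

We call a gap problem *hard* if, for every $\varepsilon>0$, 3-SAT instances of size $s$ reduce to it in deterministic time $2^{O(s^\varepsilon)}$. The gap problem must not depend on $\varepsilon$. A hard problem has no polynomial or quasi-polynomial algorithm unless $\mathcal{NP}\subseteq\mathrm{SUBEXP}$.

### 2.2 Quoted Results

**(T1)** [19,20] There is one polynomial-time reduction from 3-SAT to linear systems over $\mathbb F_2$, with three distinct variables per equation, with the following property. If the formula is satisfiable, a fraction $1-o(1)$ of the equations can be satisfied. Otherwise at most $9/10$ can.

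**(T2)** [21] If a two-prover game has value at most $1-\delta$, then its $j$-fold parallel repetition has value at most $\omega^j$. Here $\omega<1$ depends only on $\delta$ and the sizes of the answer sets.

**(T3)** [11,13,14] A centered Gaussian vector $Z\in\mathbb R^J$ satisfies $(\mathbb E\max_j Z_j)^2\le\kappa_J\,\mathbb E|Z|^2$, where $\kappa_2=1/\pi$ and $\kappa_J=9/(8\pi)$ for $J\ge3$. This is the propeller theorem. We need it only in Sect. 4.1.

**(T4)** For $0<\delta\le 1/2$ there is $d_0\le\delta^{-O(1)}$ such that, on any number of nodes, a $d_0$-regular multigraph with all nontrivial normalized eigenvalues in $[-\delta,\delta]$ can be built in polynomial time. Powers of explicit expanders have this property, see e.g. [22].

## 3 Fundamental Observations

The first lemma identifies the scaling behavior with a change of resolution.

**Lemma 1.** *If $tG$ consists of $t$ disjoint copies of $G$, then $q^*_\gamma(tG)=q^*_{\gamma/t}(G)$.*

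Indeed, splitting clusters along the copies does not decrease modularity. After that, a copy with clustering $\mathcal C$ contributes $q_{\gamma/t}(\mathcal C)/t$.

**Lemma 2.** *For every $J$, some clustering with at most $J$ clusters has modularity at least $(1-1/J)\,q_\gamma^*-(\gamma-1)/J$.*

As in [7], color the clusters of an optimum independently with $J$ colors and merge each color class. Coverage and $\sum_C\operatorname{vol}(C)^2$ both change, in expectation, by the map $x\mapsto(1-1/J)x+1/J$.

Our reductions first produce weighted graphs. A *link* is a pair $(b,e)$ of random variables with disjoint ranges, defined on a finite set $\Omega$ with the uniform distribution. It defines two weighted graphs, which we describe by their quadratic forms and volumes.

- The *incidence graph* has the values of $b$ and of $e$ as nodes. Here $\Phi(f)=\mathbb E[f(b)f(e)]$ and $\operatorname{vol}(f)=\frac12(\mathbb Ef(b)+\mathbb Ef(e))$.
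- The *projection* has the values of $b$ as nodes. Here $\Phi(f)=\mathbb E\,(\mathbb E[f(b)\mid e])^2$ and $\operatorname{vol}(f)=\mathbb Ef(b)$.

**Lemma 3.** *Let $0<\eta\le1/2$. Either weighted graph can be turned, in time polynomial in $|\Omega|$, into a simple $d$-regular graph $G$ with a map from $V$ onto the nodes of the weighted graph. The degree $d\le\eta^{-O(1)}$ does not depend on the link. Every $f:V\to\mathbb R$, with averages $\bar f$ over the fibers of the map, satisfies*

$$\operatorname{vol}(\bar f)=\mathbb Ef\qquad\text{and}\qquad|\langle f,Af\rangle-\Phi(\bar f)|\le\eta\|f\|^2 .$$

The proof is in Appendix A. A *fractional clustering* is a family of nonnegative functions $f_j$ with sum one, and its modularity is $\sum_j[\Phi(f_j)-\gamma\operatorname{vol}(f_j)^2]$. By Lemma 3, clusterings of the weighted graph lift to $G$, and clusterings of $G$ give fractional clusterings of the weighted graph. In both directions volumes are preserved and coverage changes by at most $\eta$.

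## 4 Hardness of Approximation

**Problem 1 ($\gamma$-MODULARITY).** *Given a graph, find a clustering that maximizes $q_\gamma$.*

We reduce from a problem about local linear functions. Let $F$ be a field with $K$ elements. An *$F$-system* consists of a finite set $X$ of *variables*, an $F$-vector space $W$ of finite dimension at least two, and a list of maps $P:W\times F\to X$, called *patches*. Write $\mathbf 1=(0,1)\in W\times F$.

We give $X$ the distribution of $P(x)$, for $P$ and $x$ uniform. For a function $g$ on $X$ put $g_P:=g\circ P$. A character of $W\times F$ is *even* if it is trivial on $F\mathbf 1$, and *odd* otherwise. The system is

- *$\tau$-mixing* if $\mathbb E_P(\mathbb Eg_P-\mathbb Eg)^2\le\tau\operatorname{Var}g$ for all $g:X\to\mathbb R$;
- *$\tau$-satisfiable* if there is $z:X\to F$ for which all but a fraction $\tau$ of the patches are *good*, meaning that $z_P$ is $F$-linear and $z_P(\mathbf 1)=1$;
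- *$\tau$-unstructured* if $\mathbb E_P\max_{\chi\text{ odd}}|\widehat{g_P}(\chi)|\le\tau$ for all $g:X\to[-1,1]$.

**Problem 2 (MIXING LINEARITY).** *Given a $\tau$-mixing $F$-system, distinguish the case that it is $\tau$-satisfiable from the case that it is $\tau$-unstructured.*

**Lemma 4.** *For every $F$ and every $\tau>0$, MIXING LINEARITY is hard.*

The proof is in Appendix B. We store an assignment in the coefficients of an alternating multilinear form, whose evaluations satisfy an expanding family of linear relations. Geometrically increasing weights let these relations dominate the original equations. A direct sum then restores soundness and preserves the expansion.

Lemma 4 says nothing about even characters, and they may have large coefficients in both cases. So the reduction to modularity has to make them useless.

Let $Q$ be a large power of two, $K=Q^{20}$, $F=\mathbb F_K\supset\mathbb F_Q$, and $U=\{1\}\times\mathbb F_Q^2$. For $\mathbf a,\mathbf b,\mathbf c\in F^3$ and $u\in U$ put

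$$s_u=\frac{\mathbf a\cdot u}{\mathbf b\cdot u},\qquad c_u=\frac{\mathbf c\cdot u}{\mathbf b\cdot u}.$$

The triple $(\mathbf a,\mathbf b,\mathbf c)$ is a *pattern* if the entries of $\mathbf b$ are linearly independent over $\mathbb F_Q$ and the *slopes* $s_u$ are pairwise distinct. A uniform triple fails to be a pattern with probability at most $(Q^3+Q^4)/K\le1/2$. Patterns are projective images of the subfield plane, the classical example of a configuration with many incidences.

A *block* consists of a patch $P$, a pattern, and vectors $x,v\in W\times F$, all uniform and independent. Its $Q^2$ *terms* are the variables

$$P(x+s_uv+c_u\mathbf 1),\qquad u\in U .$$

A *bundle* is a sequence of $R=K/Q^2$ independent blocks, so it has $K$ terms. Let $b$ be a random bundle and $e$ a uniformly chosen term of $b$. We use the incidence graph of this link. In the next three lemmas the system is $\tau$-mixing, and $\tau$ is sufficiently small in terms of $K$.

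**Lemma 5.** *If the system is $\tau$-satisfiable, the incidence graph has a clustering with coverage at least $0.39\,Q/K$ and at most $K$ clusters, each of volume at most $2/K$.*

In the unstructured case, a small set of variables rarely contains more than three terms of a block.

**Lemma 6.** *Let the system be $\tau$-unstructured, and let $g:X\to[0,1]$ have mean $\mu\in[1/K,\,Q^3/K]$. The sum $Y$ of $g$ over the terms of a random block satisfies $\mathbb E[Y\,1_{Y>3}]\le12\,Q^2\mu/K$.*

Since the blocks of a bundle are independent, this controls every set of nodes.

**Lemma 7.** *For every $\gamma>1$ there is $C_\gamma$ such that the following holds for large $Q$. If the system is $\tau$-unstructured, every $[0,1]$-valued function $f$ of volume $\sigma$ on the incidence graph satisfies*

$$\Phi(f)\le\gamma\sigma^2+C_\gamma\Big(\sigma+\frac1K\Big)\frac{\ln K}{K}.$$

The three proofs are in Appendix A. Together they give the following gap.

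**Theorem 1.** *Let $\gamma>1$, and let $K$ be a sufficiently large power of $2^{20}$. For some $d\le K^{O(1)}$ it is hard to distinguish the following two kinds of simple $d$-regular graphs.*

1. *Some clustering has coverage at least $K^{-19/20}/3$ and at most $K$ clusters, each of volume at most $2/K$.*
2. *Every set $S$ of volume $\sigma$ satisfies $|E(S)|/m\le\gamma\sigma^2+(C_\gamma+1)(\sigma+1/K)\ln K/K$.*

*Proof.* Start from Lemma 4, build the incidence graph, and apply Lemma 3 with $\eta=1/K$. A bundle has a constant number of blocks, so this takes time polynomial in the size of the system. A satisfiable system gives case 1 by Lemma 5, because $0.39Q-1\ge Q/3$. An unstructured system gives case 2 by Lemma 7, because Lemma 3 adds at most $\sigma/K$. ∎

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every $\gamma>1$ and infinitely many $d$, no polynomial-time algorithm approximates $\gamma$-MODULARITY within $d^c$ on simple $d$-regular graphs, unless $\mathcal{NP}\subseteq\mathrm{SUBEXP}$.*

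*Proof.* In case 1 of Theorem 1 we have $q_\gamma^*\ge Q/(3K)-2\gamma/K\ge Q/(4K)$. In case 2, summing over the clusters shows that a clustering with at most $K$ clusters has modularity at most $2(C_\gamma+1)\ln K/K$. Lemma 2 then gives $q^*_\gamma=O_\gamma(\ln K/K)$.

For large $K$ the ratio of the two bounds exceeds $K^{1/21}$. This is at least $d^c$, since the exponent in $d\le K^{O(1)}$ is absolute. The degrees produced by Lemma 3 tend to infinity with $K$. ∎

### 4.1 Special Case: Resolution One, and Two Clusters

At $\gamma=1$, the Gaussian fluctuations that the slack $(\gamma-1)\sigma^2$ absorbed in Lemma 7 contribute to modularity. We now build graphs in which an unstructured system permits nothing better than these fluctuations.

Let $F$ be any field with $K$ elements, and let $B=K^t$. A *selector of order $t$* consists of a patch $P$ and vectors $v_1,\dots,v_t$ and $x_\beta$ ($\beta\in F^t$) in $W\times F$, all uniform and independent. Its $B^2$ terms are the variables $P(y_{\alpha\beta})$, where

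$$y_{\alpha\beta}=x_\beta+\sum_{i=1}^t\alpha_i(v_i-\beta_i\mathbf 1),\qquad\alpha,\beta\in F^t .$$

This follows the Fourier expansion of the classical address function. For $h:X\to\mathbb R^J$ define the random vector

$$Sh:=\frac1B\sum_{\alpha,\beta}h_P(y_{\alpha\beta}).$$

The $y_{\alpha\beta}$ are uniform and pairwise independent. So if $\mathbb Eh=0$ and the system is $\tau$-mixing with $\tau\le B^{-2}$, then

$$\|Sh\|^2=\mathbb E_P\big[\operatorname{Var}h_P+B^2|\mathbb Eh_P|^2\big]\le2\|h\|^2. \tag{1}$$

**Lemma 8.** *Fix $K,J,M$ and $\eta>0$. For every sufficiently large $t$ there is $\tau>0$ such that the following holds in all $\tau$-mixing, $\tau$-unstructured systems. If $h:X\to\mathbb R^J$ has mean zero and $|h|\le M$ everywhere, then*

$$\mathbb E\max_j(Sh)_j\le\sqrt{\kappa_J}\,\|h\|+\eta .$$

The proof is in Appendix A. The lemma needs $h$ to be bounded, whereas clusterings can give rise to functions concentrated on few variables. We therefore combine selectors of many different orders. Such a function can exploit only a few of them.

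**Theorem 3.** *For every $\varepsilon>0$ there are constants $\rho>0$ and $d$ such that it is hard to distinguish simple $d$-regular graphs with $q_1^*\ge\rho$ from those with $q_1^*\le(9/(8\pi)+\varepsilon)\rho$. For clusterings with at most two clusters, the same holds with $2/\pi$ in place of $9/(8\pi)$. In both statements one may require that all eigenvalues of $A$ are at least $-\varepsilon\rho$.*

*Proof.* Fix $K$, $J$ and $0<\eta<1$, and let $L\ge\eta^{-2}$. Starting with $M_1=1$, choose for $l=1,\dots,L$ increasing orders $t_l$ for which Lemma 8 holds with $M=2M_l$. Put $B_l=K^{t_l}$ and $M_{l+1}=M_l+B_l/\eta$. Write $S_l$ for the operator $S$ of order $t_l$. We choose $\tau$ last.

Let $b$ consist of a uniform index $l$ and a selector of order $t_l$. With probability $B_l/B_L$ let $e$ be a random term of $b$, and otherwise let $e$ be an independent random variable from $X$. Then $e$ is independent of $l$. We use the projection of this link.

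For a fractional clustering $f$, viewed as a vector-valued function, define

$$h_l(x):=B_l\big(\mathbb E[f(b)\mid l,\ \text{a random term of }b\text{ is }x]-\mathbb E[f(b)\mid l]\big),\qquad h:=\frac1L\sum_lh_l .$$

Then $\mathbb E[f(b)\mid e]-\mathbb Ef(b)=h(e)/B_L$. Hence the modularity of $f$ is $\rho_0\|h\|^2$, where $\rho_0=B_L^{-2}$. Moreover, every $h'$ of mean zero satisfies

$$\langle h_l,h'\rangle=\mathbb E[\,f(b)\cdot S_lh'\mid l\,]. \tag{2}$$

*Satisfiable systems.* Put a selector into the cluster $z_P(x_{\beta^*})\in F$, where $\beta^*_i=z_P(v_i)$. Let $h^*(x)\in\mathbb R^F$ be the unit vector indexed by $z(x)$, minus the constant vector $1/K$. Then $\|h^*\|^2=1-1/K$ and $|\mathbb Eh^*|\le\tau$.

Suppose that $P$ is good. For $\beta\ne\beta^*$, the values $z_P(y_{\alpha\beta})$ are equidistributed as $\alpha$ varies. For $\beta=\beta^*$ they all equal $z_P(x_{\beta^*})$. Thus $f(b)\cdot S_lh^*=1-1/K$. Applying (2) to $h^*-\mathbb Eh^*$ gives $\langle h,h^*\rangle\ge1-1/K-O(B_L\tau)$. For small $\tau$, Cauchy–Schwarz yields

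$$\|h\|^2\ge1-1/K-\eta . \tag{3}$$

*Unstructured systems.* Let $f$ have $J$ components. Since $f(b)$ is a probability vector, (2) gives

$$\|h\|^2\le\frac1L\sum_l\mathbb E\max_j(S_lh)_j .$$

In particular $\|h\|^2\le2$ by (1). For each $l$, split $h$ into its restrictions to the sets $\{|h|\le M_l\}$, $\{M_l<|h|\le M_{l+1}\}$ and $\{|h|>M_{l+1}\}$, and subtract from each part its mean.

- The first part contributes at most $\sqrt{\kappa_J}\|h\|+\eta$, by Lemma 8.
- The middle sets are disjoint for different $l$. By (1), the second parts contribute on average at most $\sqrt2\|h\|/\sqrt L\le2\eta$.
- The third part contributes at most $2B_l\,\mathbb E[|h|\,1_{|h|>M_{l+1}}]\le2B_l\|h\|^2/M_{l+1}\le4\eta$.

So $\|h\|^2\le\sqrt{\kappa_J}\|h\|+7\eta$, which implies

$$\|h\|^2\le\kappa_J+14\eta . \tag{4}$$

Now apply Lemma 3 with error $\eta\rho_0$. The form $\Phi$ of a projection is nonnegative, so all eigenvalues of $A$ are at least $-\eta\rho_0$. For unrestricted clusterings take $K=J\ge1/\eta$ and $\rho=(1-3\eta)\rho_0$, and use Lemma 2. For two clusters take $K=J=2$ and $\rho=(1/2-2\eta)\rho_0$. For small $\eta$, the theorem follows from (3), (4) and Lemma 4. ∎

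## 5 The Greedy Algorithm

Greedy agglomeration [23] begins with singletons, always performs a best merge, and returns the best clustering it has met. At resolution one, a bad choice among ties can leave it with modularity zero on a dense regular graph whose optimum is close to $1/2$ [1]. On sparse regular graphs it has a weak guarantee. For $\gamma>1$, no efficient algorithm improves on that guarantee by more than a constant in the exponent.

**Theorem 4.** *Let $\gamma>1$. On $d$-regular graphs with $n\ge9\gamma d$, the greedy algorithm achieves factor $3d$. Unless $\mathcal{NP}\subseteq\mathrm{SUBEXP}$, no polynomial-time algorithm achieves factor $d^{o(1)}$ on these graphs.*

*Proof.* An independent set in a regular graph has at most $n/2$ nodes. So while more than $n/2$ singletons remain, two of them are adjacent, and merging them would gain $1/m-2\gamma/n^2>0$. A merge removes at most two singletons. Hence each of the first $\lceil n/4\rceil$ merges gains at least this much. The initial modularity is $-\gamma/n$, so the output has modularity at least

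$$\frac n4\Big(\frac2{dn}-\frac{2\gamma}{n^2}\Big)-\frac\gamma n=\frac1{2d}-\frac{3\gamma}{2n}\ge\frac1{3d}.$$

Since $q_\gamma^*\le1$, the first claim follows. The second is Theorem 2, because for fixed $d$ only finitely many graphs have $n<9\gamma d$. ∎

## 6 Earlier Bounds Revisited

The constants in Theorem 3 cannot be improved for the graphs considered there. Suppose that all eigenvalues of $A$ are at least $-\varepsilon\rho$, and let $\Pi$ be the projection onto the constant functions. Then $A-\Pi+\varepsilon\rho(I-\Pi)$ is positive semidefinite and has zero row sums. The value of a clustering for this matrix lies between $q_1$ and $q_1+\varepsilon\rho$.

For such matrices, randomized semidefinite rounding attains a fraction $9/(8\pi)$ of the optimum [11], and a fraction $2/\pi$ for two clusters [24], up to arbitrarily small error. If the optimum is at least $\rho$, one therefore finds expected modularity $(9/(8\pi)-2\varepsilon)\rho$, or $(2/\pi-2\varepsilon)\rho$ for two clusters.

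Theorem 1 also applies to DENSEST $k$-SUBGRAPH, which asks for $k$ nodes that induce the most edges. For this problem, a small constant factor is excluded in [16] and [25]. The much larger gaps of Manurangsi [26], and the later ones surveyed in [27], require $k=o(n)$.

**Corollary 1.** *For infinitely many constants $K$, DENSEST $k$-SUBGRAPH with $k=\lceil2n/K\rceil$ is hard to approximate within $(n/k)^{1/21}$, even on regular graphs of bounded degree.*

In case 1 of Theorem 1, some cluster induces a fraction $Q/(3K^2)$ of the edges. In case 2, every set of $k$ nodes induces a fraction $O(\ln K/K^2)$. A random set achieves factor $O(n/k)$ on regular graphs, so this bound too is optimal up to the exponent.

## 7 Conclusion

Any fixed increase of the resolution beyond one raises the best approximation factor on regular graphs from at most logarithmic to polynomial in the degree. At resolution one, the Gaussian rounding constants are lower bounds already for bounded degree.

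Three gaps remain. Our reductions are subexponential, so they do not establish $\mathcal{NP}$-hardness. The exponent $c$ is small, and we have not tried to optimize it. Finally, the bound $8\pi/9$ is shown to be tight only for nearly positive semidefinite graphs.

## A Proofs

*Proof [of Lemma 3].* For the projection, let $\Pi_b$ and $\Pi_e$ be the averaging matrices of the partitions of $\Omega$ given by $b$ and by $e$. Then $\Phi(\bar f)=\langle f,\Pi_b\Pi_e\Pi_bf\rangle$.

For the incidence graph, take two copies of $\Omega$, mapped to the nodes by $b$ and by $e$ respectively. Then $\Phi(\bar f)=\langle f,\Pi\Sigma\Pi f\rangle$, where $\Pi$ averages over the fibers and $\Sigma$ swaps the two copies.

Put $\delta=\eta/3$. As in the zig-zag product [22], replace each averaging matrix by the walk matrix of expanders from (T4), one on each class of the partition. The product changes by at most $\eta$ in operator norm. The result is a symmetric stochastic matrix $A_1$ whose entries are multiples of $1/d_1$, where $d_1=d_0^3$.

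It remains to remove loops and multiple edges. Let $\Gamma$ be a vector space over $\mathbb F_2$ with $2d_1s\le|\Gamma|<4d_1s$. For $j=1,\dots,d_1$ choose $S_j\subseteq\Gamma\setminus\{0\}$ of size $js$ on which every nontrivial character has average in $[-\delta,\delta]$. By Hoeffding's inequality, random sets work for some $s$ with $1/\delta\le s\le\delta^{-O(1)}$. Exhaustive search finds such sets in constant time.

Replace every node $w$ by $\{w\}\times\Gamma$. Whenever $A_1(w,w')=j/d_1>0$, join $(w,x)$ to $(w',x+y)$ for all $y\in S_j$. The resulting graph is simple and $d_1s$-regular. On the trivial character of $\Gamma$, its walk matrix acts as $A_1$. On every other character it acts as a matrix whose entries are bounded in absolute value by those of $\delta A_1$, and hence has norm at most $\delta$. ∎

*Proof [of Lemma 5].* Put each variable $x$ into the cluster $z(x)$. Put each bundle into the cluster that is most frequent among its terms, breaking ties by the earliest term.

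If all patches of a bundle are good, then adding $\sigma\mathbf 1$ to the vector $x$ of every block adds $\sigma$ to all values. So the cluster of such a bundle is uniformly distributed. The same holds for a random variable of a good patch. Thus all volumes are at most $1/K+R\tau\le2/K$.

In a block with a good patch, the term $u$ has value

$$z_P(x)+\frac{\mathbf d\cdot u}{\mathbf b\cdot u},\qquad\text{where }\mathbf d=z_P(v)\,\mathbf a+\mathbf c .$$

Given $\mathbf b$, the vector $\mathbf d$ is uniform in $F^3$. Suppose that $\mathbf d=y\mathbf b+\lambda\mathbf n$ with $y\in F$, $\lambda\in F\setminus\{0\}$ and $\mathbf n\in\mathbb F_Q^2\times\{1\}$. Then the $Q$ terms with $\mathbf n\cdot u=0$ all have the value $z_P(x)+y$.

For $\mathbf n\ne\mathbf n'$, the determinant of $\mathbf b,\mathbf n,\mathbf n'$ is a nontrivial $\mathbb F_Q$-combination of the entries of $\mathbf b$, so it is nonzero. Hence there are $Q^2K(K-1)$ different vectors $\mathbf d$ of this form, and they have probability at least $1/(2R)$. So a bundle has $Q$ terms of equal value with probability at least $1-e^{-(1-\tau)/2}\ge0.39$. ∎

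*Proof [of Lemma 6].* We begin with two general facts.

*Slopes.* For distinct $u_1,u_2,u_3\in U$, the slopes of a random pattern take given distinct values $s_1,s_2,s_3$ with probability at most $2K^{-3}$. To see this, consider the equations $\mathbf a\cdot u_i=s_i\,\mathbf b\cdot u_i$ for uniform $\mathbf a,\mathbf b$. If the $u_i$ are linearly independent, these are three independent conditions on $\mathbf a$. Otherwise $u_3=\alpha_1u_1+\alpha_2u_2$ with $\alpha_1\alpha_2\ne0$. We then have two conditions on $\mathbf a$ and the nontrivial condition

$$\alpha_1(s_1-s_3)\,\mathbf b\cdot u_1+\alpha_2(s_2-s_3)\,\mathbf b\cdot u_2=0$$

on $\mathbf b$. Conditioning on being a pattern at most doubles the probability.

*Collinear triples.* Let $f$ be a $[0,1]$-valued function of mean $\alpha$ on an affine space over $F$, and let $d_H$ be its mean on the affine hyperplane $H$. Put $\Lambda(f)=\mathbb E\prod_{i=1}^3f(x+s_iv)$, where the point $x$, the vector $v$ and the distinct scalars $s_i$ are uniform. We claim that

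$$\sum_H(d_H-\alpha)^2=K\operatorname{Var}f,\qquad\Lambda(f)=\alpha^3+\frac{\sum_H(d_H-\alpha)^3}{K(K-2)}. \tag{5}$$

Index the characters by $F$-linear forms $\xi$, and group together the nonzero multiples of each form. This gives an orthogonal decomposition $f=\alpha+\sum_\xi f_\xi$, in which $f_\xi$ equals $d_H-\alpha$ on each level set $H$ of $\xi$. The first identity follows.

The three points are pairwise independent and satisfy one linear relation, with nonzero coefficients $\beta_1,\beta_2,\beta_3$. So a product of three characters has nonzero mean only if their forms are $\beta_1\xi,\beta_2\xi,\beta_3\xi$ for some $\xi$. Hence $\Lambda(f)=\alpha^3+\sum_\xi\Lambda(f_\xi)$. With probability $1/K$ the three points lie in one level set of $\xi$. Otherwise they lie in three uniformly random distinct level sets. Since $f_\xi$ has mean zero,

$$\Lambda(f_\xi)=\frac1K\mathbb Ef_\xi^3+\frac{K-1}K\cdot\frac{2\,\mathbb Ef_\xi^3}{(K-1)(K-2)}=\frac{\mathbb Ef_\xi^3}{K-2}.$$

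This proves (5). As $\operatorname{Var}f\le1/4$, it also gives $\Lambda(f)\ge\alpha^3-1/K$.

*Dense hyperplanes.* Except with probability $\tau K^2+\sqrt\tau$, a patch has $\alpha:=\mathbb Eg_P\le2\mu$ and all odd coefficients of $g_P$ at most $\sqrt\tau$ in absolute value. Fix such a patch. Let $\bar g(w)=\mathbb E_\sigma\,g_P(w,\sigma)$ be the even part of $g_P$, and let $d_H$ denote its hyperplane means.

Let $\mathcal H$ be the set of affine hyperplanes of $W$ with $d_H-\alpha\ge Q^{-4}$, and let $r=|\mathcal H|$. By (5), $r\le2K\mu Q^8$. Since $K\mu\le Q^3$, this gives $r^2\le4K\mu Q^{19}\le K^2\mu$. Two different hyperplanes meet in a set of measure at most $K^{-2}$, so Bonferroni's inequality yields

$$\sum_{H\in\mathcal H}d_H\le K\alpha+\frac{r^2}{2K}\le3K\mu .$$

Let $N$ be the number of $H\in\mathcal H$ that contain the projection of $x+Fv$ to $W$. Each vector $x+s_uv+c_u\mathbf 1$ is uniform and independent of $v$. Hence

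$$\mathbb E[Y1_{N\ge1}]\le Q^2\sum_{H\in\mathcal H}\frac{d_H}{K^2}\le\frac{3Q^2\mu}K. \tag{6}$$

*The remaining lines.* Write $g_u$ for the value of $g$ at the term $u$. If $Y>3$, then

$$Y\le Y(Y-1)(Y-2)\le\sum g_{u_1}g_{u_2}g_{u_3},$$

where the sum runs over ordered triples of distinct indices. Moreover, $1_{N=0}\le\theta:=1-N+\binom N2$, and $\theta\ge0$.

Fix a pattern and a triple, and expand $\theta$. Then $\mathbb E[\theta\,g_{u_1}g_{u_2}g_{u_3}]$ is a signed sum of at most $(1+r)^2$ averages of triple products. Each involves a function $f=g_P1_{Z\times F}$, where $Z$ is $W$, a hyperplane, or an intersection of two hyperplanes.

The indicator $1_{Z\times F}$ has only even coefficients, and their absolute values sum to at most one. So all odd coefficients of $f$ are at most $\sqrt\tau$. The average of the triple product is $\sum_\xi\pm\prod_i\hat f(\beta_i\xi)$, and multiplication by $\beta_i$ preserves parity. By Cauchy–Schwarz and Parseval, the odd $\xi$ contribute at most $\sqrt\tau$. We may therefore replace $g_P$ by $\bar g$ at a total cost of $(1+r)^2\sqrt\tau$.

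After this replacement the expectation is nonnegative and does not depend on the $c_u$. By the bound on slopes, its average over patterns is at most twice

$$\Lambda(\bar g)-\frac1{K^2}\sum_{H\in\mathcal H}\Lambda(\bar g|_H)+\frac{r^2}{K^4}. \tag{7}$$

In (5), the hyperplanes outside $\mathcal H$ contribute at most $Q^{-4}K\alpha$ to the sum of cubes, and each $H\in\mathcal H$ contributes at most $d_H^3$. Also $\Lambda(\bar g|_H)\ge d_H^3-1/K$, and $1/(K(K-2))-1/K^2\le3/K^3$. So (7) is at most

$$\alpha^3+\frac{\alpha}{Q^4(K-2)}+\frac{4r}{K^3}+\frac{r^2}{K^4}\le\frac{3\mu}{Q^4K}+\frac{\mu(8Q^6+8Q^8+1)}{K^2}\le\frac{4\mu}{Q^4K}.$$

There are at most $Q^6$ triples. Adding (6) and the exceptional patches, we obtain

$$\mathbb E[Y1_{Y>3}]\le\frac{11Q^2\mu}K+Q^6(1+2Q^{11})^2\sqrt\tau+Q^2(\tau K^2+\sqrt\tau).$$

Since $\mu\ge1/K$, the lemma follows for small $\tau$. ∎

*Proof [of Lemma 7].* Let $\mu=\mathbb Ef(e)$ and $\nu=\mathbb Ef(b)$. By increasing $f$ we may assume that $\mu,\nu\ge1/K$. This raises $\sigma$ by at most $1/K$, which affects only $C_\gamma$. Let $Y_i$ be the sum of $f$ over the terms of the $i$-th block of $b$. Then $K\Phi(f)=\mathbb E[f(b)\sum_iY_i]$.

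Put $\gamma'=(1+\gamma)/2$, and choose $\theta>0$ with $e^\theta-1\le\gamma'\theta$. Let $Z$ be a function of $b$ that is a sum of independent variables in $[0,M]$, with $\mathbb EZ\le K\mu$. By convexity, $\mathbb E\exp\big(\tfrac\theta M(Z-\gamma'K\mu)\big)\le1$. Jensen's inequality for the probability density $f(b)/\nu\le K$ then gives

$$\mathbb E[f(b)Z]\le\gamma'K\mu\nu+\frac M\theta\,\nu\ln K. \tag{8}$$

If $\mu>Q^3/K$, apply (8) to $Z=\sum_iY_i$ with $M=Q^2$. For large $Q$ we have $Q^2\ln K/\theta\le(\gamma-\gamma')K\mu$, and so $\Phi(f)\le\gamma\mu\nu$.

Otherwise apply (8) to $Z=\sum_iY_i1_{Y_i\le3}$ with $M=3$. By Lemma 6, the omitted summands have total expectation at most $12\mu$. Hence

$$\Phi(f)\le\gamma\mu\nu+\frac{(3/\theta)\,\nu\ln K+12\mu}K .$$

In both cases the claim follows from $\mu\nu\le\sigma^2$ and $\mu,\nu\le2\sigma$. ∎

*Proof [of Lemma 8].* Let $m_P=\mathbb Eh_P$ and $T_\beta=\frac1B\sum_\alpha h_P(y_{\alpha\beta})-m_P$. Then $Sh=Bm_P+\sum_\beta T_\beta$, and mixing gives $\mathbb E|Bm_P|\le BM\sqrt\tau$. Given $P$ and $v=(v_1,\dots,v_t)$, the $T_\beta$ are independent and centered. By pairwise independence of the $y_{\alpha\beta}$,

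$$\sum_\beta\mathbb E|T_\beta|^2\le\|h\|^2\le M^2. \tag{9}$$

Fix $\theta>0$, and call a nontrivial character $\chi$ *large* for $P$ if $|\widehat{h_P}(\chi)|\ge\theta$. There are at most $M^2/\theta^2$ large characters. Call $(P,v)$ *typical* if every large character is even and is nontrivial on the $F$-span of the $v_i$. This fails with probability at most

$$p:=\frac{JM\tau}\theta+\frac{M^2}{\theta^2B}.$$

Let $h'$ be $h_P$ with its mean and its large characters removed. Then $|h'|\le M':=2M+M^2/\theta$. An even character does not distinguish $v_i$ from $v_i-\beta_i\mathbf 1$. So for typical $(P,v)$ the large characters cancel in the sum over $\alpha$, and $T_\beta$ equals

$$T'_\beta:=\frac1B\sum_\alpha h'(y_{\alpha\beta}).$$

We expand the fourth moment of one component of $T'_\beta$, averaging over all $v$ and $x_\beta$. There are three kinds of quadruples of indices $\alpha$.

- At most $4K^2B^2$ quadruples have an affine span of dimension at most one. Each contributes at most $M'^4$.
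- If one index lies outside the affine span of the others, its point is independent of their points. The contribution is zero.
- The remaining quadruples, at most $K^2B^3$ in number, span a plane and satisfy one relation with four nonzero coefficients $\lambda_i$. Each contributes $\sum_\xi\prod_i\widehat{h'_j}(\lambda_i\xi)$, which is at most $\theta^2M^2$.

Therefore

$$\sum_\beta\mathbb E|T'_\beta|^4\le\Delta:=J^2K^2\big(\theta^2M^2+4M'^4/B\big).$$

With (9) and Cauchy–Schwarz, this gives $\sum_\beta\mathbb E[1_{\rm typical}|T_\beta|^3]\le M\sqrt\Delta$.

The function $y\mapsto\frac1\lambda\ln\sum_je^{\lambda y_j}$ exceeds $\max_jy_j$ by between $0$ and $(\ln J)/\lambda$, and its third derivatives are $O(\lambda^2)$. For typical $(P,v)$, apply Lindeberg's argument to this function, replacing the $T_\beta$ one at a time by Gaussian vectors with the same covariances. Then use (T3), and average over $(P,v)$ with (9). The atypical pairs contribute at most $M\sqrt p$. Altogether,

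$$\mathbb E\max_j(Sh)_j\le\sqrt{\kappa_J}\,\|h\|+\frac{\ln J}\lambda+O_J\big(\lambda^2M\sqrt\Delta\big)+M\sqrt p+BM\sqrt\tau .$$

Choose $\lambda$ large, then $\theta$ small, then $t$ large, and finally $\tau$ small. ∎

## B Mixing Linearity

This appendix proves Lemma 4. Fix $F$, $\tau<1$ and $\varepsilon>0$. Let $F'\supseteq F$ be a field of order $\ell\ge7/\tau$, and let $\operatorname{tr}:F'\to F$ be the trace. The integer $k\ge2$ is chosen at the end.

A *point* is an element $u_1\wedge\dots\wedge u_k$ of the $k$-th exterior power of $F'^D$, possibly zero. A *line* is a list of $\ell+1$ pairs $(p_i,\varphi_i)$. Here the $p_i$ are points, and the $\varphi_i:F'^2\to F'$ are affine maps whose linear parts are pairwise linearly independent. An assignment $z$ of values in $F'$ to the points *satisfies* the line if there is $a\in F'^2$ with $z(p_i)=\varphi_i(a)$ for all $i$.

Take a linear system from (T1) with $N$ equations, and add $\ell-2$ auxiliary variables for each equation. Identify all its variables with different basis elements $e_{i_1}\wedge\dots\wedge e_{i_k}$, where $i_1<\dots<i_k$. This is possible with $D=O(N^{1/k})$. We define random lines on $k+2$ levels.

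- *Level $0$.* Choose an equation $y_1+y_2+y_3=b$. Give its variables the maps $a_1$, $a_2$ and $a_1+a_2+b$. Give its auxiliary variables the maps $a_1+sa_2$ for $s\in F'\setminus\{0,1\}$.

Let $\mu_0$ be the distribution of a random point of such a line. Let $\mu_j$ arise from $\mu_0$ by replacing the first $j$ factors with independent uniform vectors.

- *Level $j$, for $1\le j\le k$.* Generate $p=u_1\wedge\dots\wedge u_k$ from $\mu_{j-1}$, and choose a uniform vector $v$. The first point is $p$, with the map $a_1$. For each $s\in F'$, a further point arises from $p$ by replacing $u_j$ with $v+su_j$. It has the map $a_2+sa_1$, and its distribution is $\mu_j$.
- *Level $k+1$.* Proceed as on level $k$, but generate $p$ from $\mu_k$.

A random line has level $j$ with probability $w_j$ proportional to $(\ell+1)^{2j}$. Let $\nu$ be the distribution of a random point on a random line.

**Lemma 9.** *If $\mathbb E_\nu g=0$, then the average $g(L)$ of $g$ over a random line $L$ satisfies $\mathbb E\,g(L)^2\le\frac7\ell\,\mathbb E_\nu g^2$.*

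*Proof.* Normalize so that $\mathbb E_\nu g^2=1$, and let $n_j=\mathbb E_{\mu_j}g^2$. The first point of a line of level $j+1$ has distribution $\mu_j$. Hence

$$1\ge\sum_{j=0}^k\frac{w_{j+1}}{\ell+1}\,n_j=(\ell+1)\sum_{j=0}^kw_jn_j .$$

Level $0$ contributes at most $w_0n_0$ to $\mathbb Eg(L)^2$. Separating the first point from the others shows that level $j$, for $1\le j\le k$, contributes at most

$$w_j\Big(\frac{2n_{j-1}}{(\ell+1)^2}+2n_j\Big)=2w_{j-1}n_{j-1}+2w_jn_j .$$

So the levels up to $k$ contribute at most $4/\ell$ in total.

On level $k+1$, any two points are independent given $u_1,\dots,u_{k-1}$. On this level, therefore,

$$\mathbb Eg(L)^2\le\frac{n_k}{\ell+1}+\mathbb E\,(\mathbb E_{u_k}g)^2 .$$

View $g$ as a function of the $k\times D$ matrix with rows $u_i$. It is invariant under $\mathrm{SL}_k(F')$, and hence so is its Fourier transform. Averaging over $u_k$ retains exactly the frequencies whose last row is zero. In the orbit of a nonzero frequency, the last row is a uniformly random nontrivial combination of the rows. It vanishes with probability at most $1/\ell$. Thus

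$$\mathbb E(\mathbb E_{u_k}g)^2\le(\mathbb E_{\mu_k}g)^2+n_k/\ell .$$

Put $w=w_{k+1}$. The measure $\nu-w\mu_k$ is nonnegative and has mass $1-w$, so $wn_k\le1$. Since $\mathbb E_\nu g=0$, Cauchy–Schwarz for this measure gives $w|\mathbb E_{\mu_k}g|\le\sqrt{1-w}$. Hence $w(\mathbb E_{\mu_k}g)^2\le(1-w)/w\le1/\ell$, and level $k+1$ contributes at most $3/\ell$. ∎

*Proof [of Lemma 4].* A patch is given by $T$ independent random lines $L_1,\dots,L_T$, where the constant $T$ is chosen below. Let $W$ be the space of tuples $\psi=(\psi_1,\dots,\psi_T)$ of $F'$-linear forms on $F'^2$.

A nonzero $\psi_t$ equals $\lambda_t(\varphi_t-\varphi_t(0))$ for a unique pair $(p_t,\varphi_t)$ of $L_t$ and a unique $\lambda_t\ne0$. In this case put $x_t=(p_t,\lambda_t)$. If $\psi_t=0$, put $x_t=\bot$ and call $t$ *blank*. Sums over $t$ omit the blank coordinates. Define

$$P(\psi,\sigma):=(x_1,\dots,x_T,\sigma'),\qquad\sigma'=\sigma-\operatorname{tr}\sum_t\lambda_t\varphi_t(0),$$

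and let $X$ be the set of tuples that occur.

*Mixing.* The coordinate $\sigma'$ is uniform and independent of the lines and the $x_t$, so we may average over it first. Each $x_t$ arises from a uniform point of $L_t$ by a random map that does not depend on $L_t$. By Lemma 9, the operator $g\mapsto\mathbb E[g(x_t)\mid L_t]$ has squared norm at most $7/\ell\le\tau$ on functions of mean zero. It preserves constants and means. Its $T$-th tensor power therefore satisfies the same bound.

*Satisfiable formulas.* Take an assignment that satisfies a fraction $1-o(1)$ of the equations, and give the auxiliary variables the values $y_1+sy_2$. Extend these values to a linear form $z$ on the exterior power. It satisfies all lines of positive level, and all lines of satisfied equations. Define

$$z(x_1,\dots,x_T,\sigma'):=\sigma'+\operatorname{tr}\sum_t\lambda_tz(p_t).$$

If every $L_t$ is satisfied, say by $a^{(t)}$, then $z_P(\psi,\sigma)=\sigma+\operatorname{tr}\sum_t\psi_t(a^{(t)})$, and $P$ is good. This happens with probability $1-T\cdot o(1)$, which is at least $1-\tau$ for large inputs.

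*Unsatisfiable formulas.* Consider the following game. One prover receives a random line and answers $a\in F'^2$. The other receives a random point $p$ of that line and answers a value in $F'$. They win if this value is $\varphi_i(a)$ for some $i$ with $p_i=p$.

Compose the strategy of the second prover with an $\mathbb F_2$-linear map $F'\to\mathbb F_2$ that fixes $1$. The resulting assignment violates at least a tenth of the equations. The line of a violated equation has distinct points, and the provers lose on at least one of them. So the game has value at most $1-w_0/(10(\ell+1))$. Let $\omega=\omega(k,\ell)<1$ be given by (T2).

Now let $g:X\to[-1,1]$. For each patch choose an odd character $\chi_P$ whose coefficient has the largest absolute value, and let $s_P$ be the sign of that coefficient. We have to bound

$$\beta:=\mathbb E\big[s_P\,g_P(\psi,\sigma)\,\chi_P(\psi,\sigma)\big].$$

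There are $c\in F\setminus\{0\}$ and $a^{(1)},\dots,a^{(T)}\in F'^2$, depending on $P$, such that $\chi_P(\psi,\sigma)=(-1)^{\operatorname{Tr}(cy)}$. Here $\operatorname{Tr}$ is the trace from $F$ to $\mathbb F_2$, and

$$y=\sigma+\operatorname{tr}\sum_t\psi_t(a^{(t)})=\sigma'+\operatorname{tr}\sum_t\lambda_t\varphi_t(a^{(t)}).$$

Choose a random variable of the system. Given that variable, choose independently two triples $(P,\psi,\sigma)$ and $(\tilde P,\tilde\psi,\tilde\sigma)$ that produce it. By Cauchy–Schwarz,

$$\beta^2\le\mathbb E\big[s_Ps_{\tilde P}\,\chi_P(\psi,\sigma)\,\chi_{\tilde P}(\tilde\psi,\tilde\sigma)\big].$$

Fix both patches, the blank coordinates, and the selected pairs on all lines. Then $\sigma'$ and the nonzero scalars $\lambda_t$ are still uniform and independent. Averaging over $\sigma'$ gives zero unless $c=\tilde c$. Say that a non-blank $t$ *agrees* if $\varphi_t(a^{(t)})=\tilde\varphi_t(\tilde a^{(t)})$. If $c=\tilde c$, averaging over $\lambda_t$ gives a factor $1$ when $t$ agrees and a factor $-1/(\ell-1)$ otherwise.

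Let $I$ contain each non-blank coordinate independently with probability $1/2$. Then

$$\beta^2\le\mathbb E\,2^{-\#\{\text{non-blank }t\text{ that do not agree}\}}=\Pr[\text{all }t\in I\text{ agree}].$$

Condition on $I$ and on all data outside $I$. The coordinates in $I$ now form $|I|$ independent copies of the game. The first prover knows $P$ and answers $a^{(t)}$. The second prover samples the lines $\tilde L_t$ and their selected pairs from the points $p_t$, and answers $\tilde\varphi_t(\tilde a^{(t)})$. They win whenever all $t\in I$ agree. Each coordinate lies in $I$ independently with probability at least $1/4$, so

$$\beta^2\le\mathbb E\,\omega^{|I|}\le\Big(1-\frac{1-\omega}4\Big)^T .$$

This is at most $\tau^2$ for a constant $T=T(k,\ell,\tau)$.

*Running time.* The $w_j$ are rational constants. So the random lines can be listed with multiplicities in time $N\cdot2^{O(D)}$, and the whole system in time $2^{O(N^{1/k})}$. The reduction (T1) does not depend on $k$ or $T$. Hence $N\le s^{c_0}$ for formulas of size $s$, with an absolute constant $c_0$. Choosing $k\ge c_0/\varepsilon$ completes the proof. ∎
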